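# Consistent "shotgun" estimation of connectivity in Poisson neuronal networks from input-output pairs alone

Claude

*Autonomous unpublished manuscript*

**Abstract** Mishchenko (2016) proved that maximum likelihood estimation of neuronal connectivity from sparse "shotgun" samples is consistent, provided that the sampled distributions identify the model. He asked whether pairwise input-output distributions do so. We remove the identifiability assumption for the stationary Poisson generalized linear model with a known, positive, continuous and strictly increasing rate function. If the observed counts have finite entropy, the estimated weight from neuron $j$ to neuron $i$ converges almost surely whenever $j$ and then $i$ are observed in consecutive bins with positive frequency. This holds at any coupling strength, for unbounded rate functions, without a compact parameter space, and with an unknown number of neurons that are never observed. For distinct neurons the sampling condition cannot be dropped. The result extends to models with synaptic currents under an exponential moment condition. For stable networks without currents, with a smooth rate function and a Markov sampling schedule covering all pairs of neurons, we also prove asymptotic normality at rate $T^{-1/2}$. One observed neuron per bin suffices for these results.

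**Keywords** Functional connectivity · Shotgun sampling · Hidden inputs · Identifiability · Generalized linear model

## 1 Introduction

Recordings of neuronal activity leave most of a circuit unobserved. Two neurons with a shared hidden input are correlated, and this correlation can be mistaken for a connection. Shotgun sampling addresses the problem by moving a small observed set across the population and pooling the partial views (Turaga et al. 2013; Keshri et al. 2013; Soudry et al. 2015).

Theorem 1 of Mishchenko (2016) establishes the consistency of the resulting maximum likelihood (ML) estimator. It assumes a compact parameter space, continuity, integrability at every parameter value, and coverage of a set of distributions that uniquely identifies the model. The last assumption carries the difficulty, and it was verified there at finite size only for the linear model. For spiking models it was obtained in the limit of infinitely many neurons, assuming a central limit theorem for the inputs. That argument requires triples of neurons or, for the exponential rate function, both same-time and time-shifted pairs. Whether the input-output distributions $P(\mathcal X_{i,t+1},\mathcal X_{jt})$ alone identify a network was left open.

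Later work on partial sampling includes error bounds for linear autoregressions (Dalle and De Castro 2021) and estimators for Bernoulli networks with missing events (Mark et al. 2018). Simeon (2026) gives coverage conditions for generic local identification of linear circuits. Neurons that are never observed have been treated under weak coupling (Nykamp 2007), in linear models with structural restrictions (Geiger et al. 2015; Jin and Huang 2025), and in a large-network, high-frequency limit (Wakhloo and Mizera 2026). De Santis et al. (2022) detect the presence and sign of a connection from two spike trains in a continuous-time model with resets. The idea that the Poisson law itself carries causal information appears in Park and Raskutti (2015), for fully observed acyclic graphs.

In this paper we treat the Poisson generalized linear model (GLM) of Mishchenko (2016), with a known, positive, continuous and strictly increasing rate function. We show that in every finite stationary network of this kind, the single distribution $P(\mathcal X_{i,t+1},\mathcal X_{jt})$ determines the weight $w_{ij}$, even among networks of different sizes. For the version with synaptic currents we need one exponential moment of the input.

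Consistency then follows one connection at a time. Of the four assumptions above, only integrability at the true parameter is kept. Under full pair coverage and further smoothness, stability and scheduling conditions, we also obtain asymptotic normality. The earlier theorem is a conditional statement about abstract models, whereas ours concerns its spiking model and proves the condition.

Section 2 defines the sampling and the models. Section 3.1 contains the consistency and identification results, Section 3.2 the sampling requirements, and Section 3.3 the estimation error. Section 4 concludes, and the longer proofs are in the appendices.

## 2 Materials and methods

### 2.1 The shotgun sampling approach

Let $\mathcal X_{it}$ be the spike count of neuron $i$ in bin $t$, and let $R$ be the finite set of neurons accessible to the experiment. In bin $t$ a set $S_t\subseteq R$ is observed. As in Mishchenko (2016), the schedule $S$ is independent of the activity, and $(\mathcal X,S)$ is stationary and ergodic.

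Fix a window length $k\ge1$. Let $O_t$ consist of $S_t,\dots,S_{t+k}$ and the counts observed in these bins. It takes countably many values, and we write $P_\theta$ for its distribution under a network $\theta$. The shotgun log-likelihood is

$$L_T(\theta)=\sum_{t=1}^{T}\log P_\theta(O_t).$$

Let $\mathfrak W$ be a family of networks containing the true network $\theta$. An *ML sequence* is any sequence $\hat\theta_T\in\mathfrak W$ with $L_T(\hat\theta_T)\ge L_T(\theta)-o(T)$. This includes exact maximizers, and also maximizers up to an additive constant, which always exist.

**Definition 1** The schedule *covers* the pair $(i,j)$ if $P(j\in S_t,\ i\in S_{t+1})>0$.

### 2.2 Statistical models of neuronal population activity

Throughout, $f:\mathbb R\to(0,\infty)$ is known, continuous and strictly increasing, and it absorbs the bin width. Given the past, the counts $\mathcal X_{it}$ are independent Poisson variables with means $\lambda_{it}=f(U_{it})$. Let $W_i$ be row $i$ of the connectivity matrix $\mathcal W=(w_{ij})$. In the *direct form* of the GLM,

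$$U_{it}=b_i+W_i\mathcal X_{t-1}.\tag{1}$$

In the *current form*,

$$U_{it}=b_i+W_iJ_t,\qquad J_{jt}=a_jJ_{j,t-1}+\mathcal X_{j,t-1}+\epsilon_{jt},\tag{2}$$

where $|a_j|<1$, the noises $\epsilon_{jt}\sim N(0,\sigma_j^2)$ are independent innovations, and the past at time $t$ includes $J_t$. These are models (6) and (7)–(8) of Mishchenko (2016).

A *network* consists of a finite set of neurons containing $R$, parameter values, and a stationary solution of (1) or (2). In the direct form all transitions have positive probability. The stationary distribution $\pi$ is then unique and has full support. The activity is also mixing, so it is jointly ergodic with every independent stationary ergodic schedule.

**Definition 2** A network is *regular* if it has the direct form, or if for each $i\in R$ there is an $\eta\ne0$ with $E e^{\eta U_{it}}<\infty$.

**Lemma 1** *A network in the current form is regular if $f(u)\le c+\kappa|u|$ and the matrix $\operatorname{diag}(|a_j|)+\kappa(|w_{ij}|)$ has spectral radius below one. In particular, it is regular whenever $f$ is bounded.*

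*Proof* See Appendix B. □

## 3 Results

### 3.1 Correctness of the shotgun connectivity estimation

#### 3.1.1 The general result

**Theorem 1** *Let the true network $\theta$ be regular, and assume $H=-E\log P_\theta(O_1)<\infty$. Let $\mathfrak W$ be any family of networks containing $\theta$. Then, with probability one, every ML sequence satisfies*

$$\hat w_{ij,T}\to w_{ij}\qquad\text{for every covered pair }(i,j).$$

*Suppose in addition that the mean counts are finite, that all pairs in $R$ are covered, and that $\mathfrak W$ consists of direct-form networks with neuron set $R$. Then also $\hat b_T\to b$.*

*Proof* See Appendix B. □

The family $\mathfrak W$ may contain all networks of all sizes, regular or not. The likelihood may thus be maximized over the number of hidden neurons as well. The entropy $H$ is finite if $E\log(1+\mathcal X_{it})<\infty$ for $i\in R$, as comparison with a distribution proportional to $(1+n)^{-2}$ shows.

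#### 3.1.2 The hidden inputs problem in the generalized linear model

Theorem 1 rests on a fact about two random variables.

**Definition 3** A pair $(U,X)$ has *slope* $w$ if it is distributed as $(V+wX,X)$, where $X$ is Poisson with mean $\lambda$ conditionally on a random vector $(V,\lambda)\in\mathbb R\times(0,\infty)$.

Here $X$ is the presynaptic count and $V$ is the rest of the postsynaptic input. The dependence between $V$ and $\lambda$, which represents the common input, is arbitrary.

**Lemma 2** *Let $(U,X)$ have slope $w$, and assume one of the following:*

*(a) the distribution of $\lambda$ has an atom;*

*(b) $Ee^{\eta U}<\infty$ for some $\eta\neq0$.*

*Then $w$ is the only slope of $(U,X)$. Moreover, if $(U_m,X_m)$ has slope $w_m$ and converges in distribution to $(U,X)$, then $w_m\to w$.*

*Proof* See Appendix A. □

**Theorem 2** *Let $\theta$ be a regular network, let $\theta_m$ be arbitrary networks, and let $i,j\in R$. If the distribution of $(\mathcal X_{i,t+1},\mathcal X_{jt})$ under $\theta_m$ converges to that under $\theta$, then $w_{ij}(\theta_m)\to w_{ij}(\theta)$. In particular, every network that reproduces this one distribution has the same weight $w_{ij}$.*

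*Proof* In any network, $V=U_{i,t+1}-w_{ij}\mathcal X_{jt}$ is a function of the past at time $t$, the other counts at time $t$, and the noises at time $t+1$. Given all of these, $\mathcal X_{jt}$ is Poisson with mean $\lambda_{jt}$. Hence $(U_{i,t+1},\mathcal X_{jt})$ has slope $w_{ij}$.

In the direct form, $\lambda_{jt}$ is a function of $\mathcal X_{t-1}$. It therefore takes countably many values, and (a) holds. For any other regular network, (b) holds.

Given $(\lambda_{i,t+1},\mathcal X_{jt})$, the count $\mathcal X_{i,t+1}$ is Poisson with mean $\lambda_{i,t+1}$. By fact (F1) of Appendix A, the distributions of $(\lambda_{i,t+1},\mathcal X_{jt})$ converge. Since $f^{-1}$ is continuous on the open interval $f(\mathbb R)$, so do the distributions of $(U_{i,t+1},\mathcal X_{jt})$. Lemma 2 now applies. □

In the direct form, therefore, no finite hidden circuit can exactly imitate a connection. The input-output distributions are uniquely identifying for $\mathcal W$ at every finite size, for every admissible $f$, including the exponential.

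#### 3.1.3 The linear model

For the linear model, Mishchenko (2016) observed that time-shifted covariances identify $\mathcal W$ locally. Global identification follows from the uniqueness theorem of Ferrante and Levy (1996) for a matrix equation. We include the short argument for completeness.

**Proposition 1** *Among stationary models $\mathcal X_{t+1}=\mathcal W\mathcal X_t+\epsilon_t$ on a given set of neurons, with standard normal innovations, the matrix $\Sigma_1=E[\mathcal X_{t+1}\mathcal X_t^{\top}]$ determines $\mathcal W$.*

*Proof* The covariance $\Sigma$ satisfies $\Sigma_1=\mathcal W\Sigma$ and $\Sigma=I+\Sigma_1\Sigma^{-1}\Sigma_1^\top$. Let $\Sigma'$ be another positive definite solution of the second equation. Let $c\ge1$ be minimal with $\Sigma\preceq c\Sigma'$ and $\Sigma'\preceq c\Sigma$. Inverting these inequalities gives $\Sigma-I\preceq c(\Sigma'-I)$ and $\Sigma'-I\preceq c(\Sigma-I)$. If $c>1$, both original inequalities are then strict, contrary to minimality. Hence $\Sigma'=\Sigma$, and $\mathcal W=\Sigma_1\Sigma^{-1}$ is determined. □

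### 3.2 The organization of the shotgun sampling

Observing one uniformly chosen neuron in each bin covers all pairs. So does a periodic schedule, started at a uniformly random phase, in which each $j$ is at some point followed by each $i$. Simultaneous observation of two neurons is never needed. Conversely, the coverage condition of Theorem 1 cannot be dropped.

**Proposition 2** *Let $i,j\in R$ be distinct, and suppose that $(i,j)$ is not covered. Then two direct-form networks with bounded rates and one neuron outside $R$ have different $w_{ij}$ but give the same distribution to the entire record. The extra neuron is unnecessary if $(i,h)$ is also uncovered for some $h\in R\setminus\{i,j\}$.*

*Proof* Let $h$ be the extra neuron or the second uncovered one, and set all offsets to zero. The only nonzero weight is $w_{ij}=-1$ in the first network and $w_{ih}=-1$ in the second. In both, each observed count of $i$ is driven by its own unobserved Poisson count of mean $f(0)$. Given the schedule, the observed counts are therefore independent, and they have the same marginals in the two networks. □

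To identify every direct-form network on a known set of $N$ neurons, a schedule must thus cover at least $N(N-2)$ pairs, whatever estimator is used. Covering all $N^2$ pairs suffices.

### 3.3 The error of the shotgun connectivity estimation

We now consider direct-form networks $\theta=(b,\mathcal W)$ with neuron set $R$, where $|R|=N$.

**Definition 4** The network $\theta$ is *stable* if there are a constant $c$ and a nonnegative matrix $A$ of spectral radius below one such that

$$f(b_i'+W_i'x)\le c+(Ax)_i$$

for all $i$, all count vectors $x$, and all $(b',\mathcal W')$ in a neighborhood of $\theta$.

Every network is stable if $f$ is bounded. For $f(u)=\kappa\log(1+e^u)$, it suffices that $\kappa(\max(w_{ij},0))$ have spectral radius below one, with arbitrary inhibition. For $f=\exp$, it suffices that all weights be negative.

**Theorem 3** *Let $\theta$ be stable, and let $\mathfrak W$ consist of all direct-form networks with neuron set $R$. Assume that $f\in C^2$, that $f'>0$, and that $(\log f)'$ and $(\log f)''$ grow at most polynomially. Let the schedule cover all pairs and be a function of a stationary irreducible finite Markov chain. Then the information matrix*

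$$\mathcal I=E\big[\nabla\log P_\theta(O_1)\,\nabla\log P_\theta(O_1)^\top\big]$$

*is positive definite, and $T^{-1/2}\nabla L_T(\theta)\Rightarrow N(0,\Omega)$ for some matrix $\Omega$. Almost surely $L_T$ has a maximizer $\hat\theta_T$ for all large $T$, and*

$$\sqrt T\,(\hat\theta_T-\theta)\Rightarrow N(0,\mathcal I^{-1}\Omega\,\mathcal I^{-1}).$$

*Proof* See Appendix C. □

There is no exceptional set of parameters: the theorem includes zero weights, equal weights and symmetric circuits. It also extends to the GLM, as an upper bound, the inverse-square dependence on the sampled fraction that Mishchenko (2016) calculated for the linear model.

**Corollary 1** *In Theorem 3, let $f$ be bounded, and let each neuron be observed independently with probability $p>0$ in each bin. Then $\mathcal I^{-1}\Omega\,\mathcal I^{-1}\preceq Cp^{-2}I$, where $C$ depends on $\theta$, $f$ and $k$ but not on $p$.*

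*Proof* See Appendix C. □

## 4 Discussion and conclusions

For regular Poisson networks, the identifiability assumed in the earlier consistency theorem is a consequence of the model. Each connection is identified by its own input-output distribution, whatever the rest of the circuit is. Together with Proposition 1, this answers the question about input-output pairs for the linear model and the direct-form GLM. It answers it for the current form under the moment condition of Definition 2.

The proofs use the exact Poisson law and the whole distribution of the counts, and they do not apply to binary neurons. We do not control how the constants depend on the network size, and they may be very large. We give no convergence rate when some neurons are never observed, and no efficient algorithm for maximizing $L_T$. It remains open whether the moment condition for the current form can be removed.

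## Appendix A: Uniqueness of the slope

We use three classical facts. The imaginary unit is written $\mathrm i$.

**(F1) Poisson mixtures** (cf. Feller 1943). If $Y$ is Poisson with mean $\Lambda$ given $(\Lambda,X)$, and $X$ is integer valued, then

$$E[(1-s)^Y;X=n]=E[e^{-s\Lambda};X=n],\qquad 0\le s\le1.$$

By the uniqueness of Laplace transforms, the distribution of $(Y,X)$ determines that of $(\Lambda,X)$. For pairs of this kind, $(Y_m,X_m)\Rightarrow(Y,X)$ implies $(\Lambda_m,X_m)\Rightarrow(\Lambda,X)$. Indeed, small $s$ gives tightness, and the identity determines every subsequential limit.

**(F2) Carlson's theorem** (Titchmarsh 1939, §5.81). Let $F$ be holomorphic on $\operatorname{Re}z\ge0$ and $O(e^{c|z|})$ there, with $c<\pi$. If $F$ vanishes at $0,1,2,\dots$, then $F\equiv0$.

**(F3) Wiener's formula.** Let $\nu$ be a finite complex measure on $\mathbb R$, with $\hat\nu(y)=\int e^{\mathrm iyx}\nu(dx)$. By dominated convergence,

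$$\frac1Y\int_0^Ye^{-\mathrm iya}\hat\nu(y)\,dy\to\nu(\{a\})\qquad(Y\to\infty).$$

Thus $\nu$ has no atoms if $\hat\nu(y)\to0$ as $y\to+\infty$.

### Proof of Lemma 2

Suppose that $(U,X)$ also has slope $w'$, with associated vector $(V',\lambda')$, and that $\delta=w-w'\ne0$.

*Step 1: an interpolation identity.* For real $s$ and $z=x+\mathrm iy$ with $x\ge0$, put

$$M(s,z)=E[e^{\mathrm isV}\lambda^ze^{-\lambda}],$$

and define $M'$ in the same way from $(V',\lambda')$. We have $\lambda^xe^{-\lambda}\le\int_\lambda^\infty r^xe^{-r}dr\le\Gamma(x+1)$. So both functions are continuous for $x\ge0$, holomorphic in $z$ for $x>0$, and bounded in modulus by $\Gamma(x+1)$.

Since $E[e^{\mathrm isU};X=n]=e^{\mathrm iswn}M(s,n)/n!$, and likewise for the primed variables,

$$M'(s,n)=e^{\mathrm is\delta n}M(s,n),\qquad n=0,1,2,\dots$$

Suppose that $\vartheta=s\delta-2\pi r$ satisfies $|\vartheta|<\pi/2$ for an integer $r$. The function

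$$F(z)=\frac{M'(s,z)-e^{\mathrm i\vartheta z}M(s,z)}{\Gamma(z+1)}$$

vanishes at the nonnegative integers. The product formula for $\Gamma$ gives

$$\left|\frac{\Gamma(x+1)}{\Gamma(z+1)}\right|^2=\prod_{n\ge1}\Big(1+\frac{y^2}{(x+n)^2}\Big)\le\frac{\sinh\pi y}{\pi y}\le e^{\pi|y|}.$$

Hence $|F(z)|\le2e^{(\pi/2+|\vartheta|)|y|}$. Applying (F2) to $F(z+1)$, and then analytic continuation and continuity, gives $F\equiv0$. On the imaginary axis this reads

$$M'(s,\mathrm iy)=e^{-(s\delta-2\pi r)y}M(s,\mathrm iy)\qquad\text{for }|s\delta-2\pi r|<\pi/2,\ y\in\mathbb R.\tag{3}$$

*Step 2: case (a).* Take $r=0$ and $-\pi/2<s\delta<0$. Since $|M'(s,\mathrm iy)|\le1$, identity (3) gives $|M(s,\mathrm iy)|\le e^{s\delta y}$, which tends to zero as $y\to+\infty$. Now $y\mapsto M(s,\mathrm iy)$ is the Fourier transform of the measure $B\mapsto E[e^{\mathrm isV}e^{-\lambda};\log\lambda\in B]$. By (F3),

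$$E[e^{\mathrm isV};\lambda=\ell]=0\qquad\text{for every }\ell>0.$$

Letting $s\to0$ gives $P(\lambda=\ell)=0$ for every $\ell$, contrary to (a).

*Step 3: case (b).* We have

$$E[e^{\eta V}e^{-\lambda}]=E[e^{\eta U};X=0]=E[e^{\eta V'}e^{-\lambda'}]<\infty.$$

For fixed $y$, the functions $M(\cdot,\mathrm iy)$ and $M'(\cdot,\mathrm iy)$ therefore extend holomorphically to the strip between $\operatorname{Im}s=0$ and $\operatorname{Im}s=-\eta$, continuously up to its boundary. By the reflection principle, such a function vanishes identically if it vanishes on a real interval. Hence (3) with $r=0$ holds for all real $s$.

Comparing this with (3) for $r=1$ gives

$$(1-e^{2\pi y})M(s,\mathrm iy)=0\qquad\text{for }|s\delta-2\pi|<\pi/2.$$

Divide by the first factor and let $y\to0$. Then $M(\cdot,0)$ vanishes on an interval, and hence everywhere. This contradicts $M(0,0)=Ee^{-\lambda}>0$, so the slope is unique.

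*Step 4: convergence.* Let $(V_m,\lambda_m)$ be the vector associated with $(U_m,X_m)$. By (F1), $\lambda_m\Rightarrow\lambda$. Since $U_m=V_m$ on $\{X_m=0\}$, for all $K,L>0$ we have

$$P(|V_m|>K)\le P(\lambda_m>L)+e^LE[e^{-\lambda_m};|V_m|>K]\le P(\lambda_m>L)+e^LP(|U_m|>K).$$

So $V_m$ is tight. On $\{X_m=1\}$, whose probability tends to $P(X=1)>0$, we have $w_m=U_m-V_m$. So $w_m$ is bounded.

Consider any subsequence along which $w_m\to w'$ and $(V_m,\lambda_m)\Rightarrow(V',\lambda')$. Then $\lambda'>0$ almost surely, because it is distributed as $\lambda$. For bounded continuous $g$, pass to the limit in

$$E[g(U_m);X_m=n]=E\big[g(V_m+w_mn)\,\lambda_m^ne^{-\lambda_m}\big]/n!.$$

This shows that $(U,X)$ has slope $w'$. Therefore $w'=w$, and $w_m\to w$. □

## Appendix B: Proofs of the consistency results

### Proof of Theorem 1

We use the compactification method of Kiefer and Wolfowitz (1956), applied to the distributions rather than to the parameters. Let $\hat P_T$ be the empirical distribution of $O_1,\dots,O_T$. By the ergodic theorem, almost surely $\hat P_T(o)\to P_\theta(o)$ for every $o$, and $-L_T(\theta)/T\to H$. Fix such a record and any ML sequence. Then

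$$\limsup_T\sum_o\hat P_T(o)\log\frac1{P_{\hat\theta_T}(o)}\le H.$$

Every subsequence has a further subsequence along which $P_{\hat\theta_T}$ converges pointwise to some $Q$ with $\sum_oQ(o)\le1$. The summands above are nonnegative, so Fatou's lemma gives $\sum_oP_\theta(o)\log(1/Q(o))\le H$. Since $H$ is finite, Gibbs' inequality forces $Q=P_\theta$. By Scheffé's lemma, $P_{\hat\theta_T}\to P_\theta$ in total variation.

Let $(i,j)$ be covered. The event $\{j\in S_1,\ i\in S_2\}$ has the same positive probability under all networks. Given this event, $O_1$ contains $(\mathcal X_{i2},\mathcal X_{j1})$, and this pair has its stationary distribution. That distribution therefore converges, and Theorem 2 gives $\hat w_{ij,T}\to w_{ij}$.

For the last statement, let $\mathcal X^{(T)}$ have the stationary distribution of $\hat\theta_T$. Its one-neuron marginals converge to the true ones, so it is tight. By the proof of Theorem 2,

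$$\hat b_{i,T}+\hat W_{i,T}\mathcal X^{(T)}\Rightarrow b_i+W_i\mathcal X_t.$$

As $\hat W_{i,T}\to W_i$, the sequence $\hat b_{i,T}$ is bounded. Take a subsequence with $\hat b_{i,T}\to b_i'$ and $\mathcal X^{(T)}\Rightarrow\mathcal X'$. Then $b_i'+W_i\mathcal X'$ is distributed as $b_i+W_i\mathcal X_t$, and $\mathcal X'$ has the same finite means as $\mathcal X_t$. Taking expectations gives $b_i'=b_i$. □

### Proof of Lemma 1

Let $A$ be the matrix in the statement, and put $v^\top=\mathbf 1^\top(I-A)^{-1}$. Then $v\ge\mathbf 1$ and $v^\top A\le\rho v^\top$ for some $\rho<1$. Choose $\gamma>1$ with $\gamma\rho<1$, and then $\eta>0$ so small that $e^{\eta v_j}-1\le\gamma\eta v_j$ for all $j$.

Put $G_t=\exp(\eta\sum_jv_j|J_{jt}|)$. The Poisson and Gaussian moment generating functions give

$$E[G_{t+1}\mid J_t]\le C\exp\Big(\eta\sum_jv_j\big(|a_j||J_{jt}|+\gamma\lambda_{jt}\big)\Big)\le C'G_t^{\gamma\rho}\le\tfrac12G_t+C''.$$

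By stationarity and Jensen's inequality, $E\min(G_0,K)\le E\min(2^{-t}G_0+2C'',K)$ for all $t$ and $K$. Letting first $t$ and then $K$ tend to infinity gives $EG_0\le2C''$. Since $|U_{it}|\le C(1+\log G_t)$, the input has an exponential moment. □

## Appendix C: Proofs of the results on the estimation error

### Proof of Theorem 3

Write $K(x,y)$ for the transition probabilities, $K(\gamma)$ for their product along a path $\gamma$, and $|x|$ for the total count in $x$. Constants in Steps 1 and 2 are uniform over a small closed ball of parameters $\theta'$ around $\theta$.

*Step 1: excursions from silence.* Define $v$ and $\rho$ from the matrix $A$ of Definition 4, as in the proof of Lemma 1. Choose $\alpha>0$ with $\rho'=(1+\alpha)^2\rho<1$. For all small $\eta>0$, the Poisson moment generating function gives

$$\sum_{y\ne0}K(x,y)e^{\eta(1+\alpha)v^\top y}\le e^{\eta(C+\rho'v^\top x)}-K(x,0),$$

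where $C$ does not depend on $\eta$.

We can choose $\eta$ so that the right side is at most $e^{-\eta}e^{\eta v^\top x}$ for all $x$. Outside a finite set of $x$ that does not depend on $\eta$, this follows from $\rho'<1$. On that finite set it holds for small $\eta$, because $K(x,0)$ is bounded below. Iterating over paths $\gamma=(0,x_1,\dots,x_n)$ with $x_1,\dots,x_n\neq0$, we obtain

$$\sum_\gamma K(\gamma)\exp\Big(\eta\alpha\sum_t|x_t|\Big)\le e^{-\eta n}.$$

Let $\mathcal G$ be the set of these paths, for all $n\ge0$, each continued by $k$ unrestricted steps. Put $|\gamma|=\sum_t(1+|x_t|)$, summed over the whole path. The rates are at most linear in the state, so for small $\beta$ the last $k$ steps contribute a factor of at most $Ce^{C\beta|x_n|}$ to the moment generating function of $|\gamma|$. Hence, for some $\beta>0$,

$$\sum_{\gamma\in\mathcal G}K(\gamma)e^{\beta|\gamma|}\le C.\tag{4}$$

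In particular, every parameter in the ball has a stationary distribution, and the counts have all moments.

For a set $B$ of windows, let $q(B)$ be the total weight of the paths in $\mathcal G$ whose last $k+1$ states form a window in $B$. By the cycle formula for stationary distributions, the probability of $B$ is $q(B)/Z$, where $Z=\sum_{\mathcal G}K(\gamma)\ge1$.

*Step 2: smoothness.* By the assumptions on $f$, the function $\log K(x,y)$ and its first two parameter derivatives are bounded by a polynomial in $|x|+|y|$. So the first two derivatives of $K(\gamma)$ are bounded by $C|\gamma|^dK(\gamma)$ for some $d$. By (4), the differentiated series converge uniformly, and all sums over $\mathcal G$ can be differentiated twice term by term.

Consider a set of paths of total weight $q>0$. Splitting it at $|\gamma|=(2/\beta)\log^+(1/q)$ and using (4) gives

$$\sum|\gamma|^dK(\gamma)\le Cq\,\big(1+\log^+(1/q)\big)^d.$$

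Thus the first two derivatives of $\log q$ are bounded by a polynomial in $\log^+(1/q)$.

For the paths compatible with an observation $o$, the quantity $\log^+(1/q)$ is bounded by a polynomial in the observed counts. To see this, keep only the shortest compatible path whose unobserved counts are all zero. Consequently $\log P_{\theta'}(o)$ is $C^2$ in $\theta'$, and its first two derivatives have an envelope with all moments. Differentiating $\sum_oP_{\theta'}(o)=1$ gives $E\nabla\log P_\theta=0$ and $E\nabla^2\log P_\theta=-\mathcal I$.

*Step 3: the information is positive definite.* Let $\mathcal I_{ij}$ be the Fisher information of the pair $(\mathcal X_{i2},\mathcal X_{j1})$. When this pair is observed, its score is a conditional expectation of the score of $O_1$. Hence

$$\mathcal I\succeq P(j\in S_1,\ i\in S_2)\,\mathcal I_{ij}.\tag{5}$$

It suffices to show that $\sum_{i,j}\mathcal I_{ij}$ is positive definite.

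Let $(\dot b,\dot{\mathcal W})$ be a direction in its kernel, and denote derivatives in this direction by a dot. All pair probabilities then have derivative zero. Fix $i$, and put $u(x)=b_i+W_ix$ and $\lambda(x)=f(u(x))$. For $-1\le\zeta\le0$,

$$E[(1+\zeta)^{\mathcal X_{i2}};\mathcal X_{j1}=n]=\sum_{x:\,x_j=n}\pi(x)e^{\zeta\lambda(x)}.$$

Differentiating gives

$$\sum_{x:\,x_j=n}\big[\dot\pi(x)+\zeta\,\pi(x)\dot\lambda(x)\big]e^{\zeta\lambda(x)}=0.\tag{6}$$

By Step 2, $\sum|\dot\pi|$ and $\sum\pi|\dot\lambda|$ are finite. So (6) extends analytically to $\operatorname{Re}\zeta<0$, and by continuity to $\zeta=\mathrm iy$. Dividing by $\mathrm iy$,

$$\sum_{x:\,x_j=n}\pi(x)\dot\lambda(x)e^{\mathrm iy\lambda(x)}=O(1/y).$$

By (F3), the sum of $\pi\dot\lambda$ over each set $\{x:x_j=n,\ \lambda(x)=\ell\}$ vanishes. On such a set $\dot\lambda=f'(u)\dot u$, and $f'(u)$ is a positive constant. So the sum of $\pi\dot u$ over it vanishes too. Summing over $\ell$,

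$$E[\dot u(\mathcal X_1);\mathcal X_{j1}=n]=0\qquad\text{for all }j\text{ and }n.$$

Thus $\dot u(\mathcal X_1)=\dot b_i+\dot W_i\mathcal X_1$ is orthogonal to the constants and to every $\mathcal X_{j1}$, and hence to itself. Since $\pi$ has full support, $\dot b_i=0$ and $\dot W_i=0$. This holds for every $i$.

*Step 4: normality of the score.* The windows of $k+1$ consecutive states of the activity and of the schedule's chain form an irreducible countable Markov chain. Fix a state of this chain in which all counts are zero, and let $\tau$ be its return time.

From each visit of the activity to $0$, this state is reached within a bounded number of steps with probability bounded below. This is because $K(0,0)>0$ and the schedule's chain is finite and irreducible. Excursions from $0$ have exponential tails by (4), so $\tau$ has all moments.

Let $g$ be a linear functional of the score, and let sums run over one return cycle. Hölder's inequality gives

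$$E\Big(\sum|g|\Big)^2\le(E\tau^3)^{1/2}\Big(E\sum g^4\Big)^{1/2}.$$

This is finite, because $E\sum g^4$ equals $E\tau$ times the stationary fourth moment of $g$. The central limit theorem holds for a centered functional of an irreducible positive recurrent chain when the cycle length and the cycle sum have finite second moments (Chung 1967, §I.16). With the Cramér–Wold device, this gives $T^{-1/2}\nabla L_T(\theta)\Rightarrow N(0,\Omega)$.

*Step 5: the estimator.* The mean counts are finite, so both parts of Theorem 1 apply, to all ML sequences at once. Almost surely, therefore, the set $\{\theta':L_T(\theta')\ge L_T(\theta)\}$ eventually lies in any given ball around $\theta$. By continuity, a maximizer $\hat\theta_T$ exists for large $T$, and it satisfies $\nabla L_T(\hat\theta_T)=0$ and $\hat\theta_T\to\theta$.

By the ergodic theorem and the envelope of Step 2, $T^{-1}\nabla^2L_T\to-\mathcal I$ uniformly on balls shrinking to $\theta$. Expanding $\nabla L_T$ between $\theta$ and $\hat\theta_T$ and using Steps 3 and 4 completes the proof. □

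### Proof of Corollary 1

By (5), $\mathcal I\succeq p^2N^{-2}\sum_{i,j}\mathcal I_{ij}$. The sum is positive definite by Step 3, and it does not depend on $p$.

Since $K(x,0)\ge\varepsilon:=e^{-N\sup f}$ for all $x$, the sequence $O_t$ is $\phi$-mixing with $\phi(n)\le(1-\varepsilon)^{n-k}$ for $n>k$, whatever the value of $p$. For square-integrable functions of observations $n$ bins apart, the absolute correlation is at most $2\phi(n)^{1/2}$ (Ibragimov 1962). Hence $\Omega\preceq C_1\mathcal I$, with $C_1$ independent of $p$. Therefore

$$\mathcal I^{-1}\Omega\,\mathcal I^{-1}\preceq C_1\mathcal I^{-1}\preceq Cp^{-2}I.\qquad\square$$
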